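\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}

\begin{document}
\title{Extended Mean Field Games with Finite Fuel and Vanishing Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the singular limit of extended mean field games in which a convex cost on the speed of a monotone control tends to zero. We assume finite fuel, Lipschitz dynamics and additive idiosyncratic Brownian noise. The impact and the cost of the control may depend on the state and on its law. The limits of approximate relaxed equilibria are exactly the equilibria of a game in which the players race each other inside the jumps of the population, and still pay for speed. For scalar controls, constant impact coefficients and a positive friction, this payment vanishes for all data if and only if the jump cost is an exact differential. In a liquidation model with linear transient impact and power friction, the limiting aggregate is unique and we give a formula for the payment. In a family of extraction games, the limiting volumes determine the friction function up to a change of time unit. Hence there is in general no singular limit that is independent of the friction.
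\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to \cite{HMC,LL}. Existence of equilibria with singular controls was proved by Fu and Horst \cite{FH}, using the relaxed solution method of \cite{L15}. Fu \cite{Fu} then allowed the players to interact through the controls, as they do in portfolio liquidation and in the extraction of exhaustible resources. We consider games of this type:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
1.&\ \text{Given }(m,\mu),\text{ minimize \eqref{cost} over non-decreasing }Z\text{ with }0\le Z\le M,\text{ where}\\
&\ dX_t=b(t,X_t,\mu_t)\,dt+\eta(t,X_t,\mu_t)\,dZ_t+\kappa(t,X_t,\mu_t)\,dm_t+\sigma\,dW_t;\\
2.&\ \text{Require }m_t=\E[Z_t]\text{ and }\mu_t=\mathcal L(X_t)\text{ for a minimizer.}
\end{aligned}\right.
\end{equation}
The cost is
\begin{equation}\label{cost}
\E\Big[\int_0^T\big(f(t,X_t,\mu_t)\,dt+c(t,X_t,\mu_t)\cdot dZ_t+\bar c(t,X_t,\mu_t)\cdot dm_t\big)+g(X_T,Z_T,\mu_T)\Big].
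\end{equation}

When $Z$ and $m$ jump together, these integrals have no meaning until one says who moves first. In \cite{Fu} the order does not matter, because $\eta$ and $\kappa$ are constant and the player is also charged for the trades of the population, in the proportion that makes $c\cdot dZ+\bar c\cdot dm$ an exact differential. Non-constant impact is left open in \cite[Remark 3.6(3)]{Fu}. Denkert and Horst \cite{DH} allow the impact and the jump cost to depend on the player's own state and control, under a path independence condition, but not on the population. Neither framework covers a trader who pays only for her own trades, at a price moved by everyone.

A singular control is an idealization of a fast regular one. Instead of imposing a rule of priority, we therefore add to \eqref{cost} a \emph{friction}
\begin{equation}\label{friction}
D^\eps=\E\Big[\int_0^T\frac1\eps L(\eps\dot Z_t)\,dt\Big]
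\end{equation}
with a convex function $L$, and let $\eps\to0$. This includes quadratic slippage, all power costs and the speed limit $|\dot Z|\le1/\eps$. We call the resulting MFG the \emph{$\eps$-game}. Throughout, the fuel is finite, the dynamics are Lipschitz, the costs are continuous with polynomial growth, $\sigma$ is constant and there is no common noise. We prove four results.

First, we characterize the limit (Theorem \ref{thm:limit}). Up to subsequences, approximate equilibria of the $\eps$-games converge to what we call \emph{race equilibria}, and every race equilibrium is such a limit. In a race equilibrium a jump of the population may contain games of infinite duration in the fast time $t/\eps$, in which the cost $L$ is paid in full. The control may be multidimensional. Apart from the convexity of $L$, no convexity, monotonicity or commutativity condition is imposed on the coefficients.

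Second, for constant $\eta,\kappa$ and smooth $c(x),\bar c(x)$, we find the obstruction to a frictionless limit. It is a matrix $K$, the mixed part of the curl of $c\cdot dZ+\bar c\cdot dm$ (Theorem \ref{thm:curl}). If $K$ is diagonal and $L$ vanishes only at the origin, the friction cost disappears for all data if and only if $K=0$. Thus, for scalar controls, the exactness used in \cite{Fu} is necessary for a frictionless theory.

Third, we treat the liquidation game of \cite{Fu}, without the dark pool, when each trader pays only for her own trades. For power frictions the aggregate control and the value converge to unique limits. There is at most one race in which anyone trades, it is at the opening, and we express its cost in terms of the aggregate (Theorem \ref{thm:linear}).

Fourth, the limit determines the friction (Theorem \ref{thm:inverse}). In a two-parameter family of scalar extraction games, $L_1$ and $L_2$ give the same limiting volumes if and only if $L_2(v)=L_1(Av)/A$ for some $A>0$, that is, they differ by a rescaling of $\eps$.

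Regular approximations of singular MFGs were studied in \cite{CGL,DH,FH}, with jump terms that do not involve the population. The closest work is that of Campbell and Nutz \cite{CN}. They solve an $N$-player execution game with linear impact and quadratic friction in closed form, and they discovered that the friction cost does not vanish: it converges to a cost on block trades. The same model is a limit of discrete time games \cite{SSZ,NP}, while the extra cost does vanish for power-law impact kernels \cite{PL}. Nutz and Prosperi \cite{NP} conjecture that a broad class of frictions leads to one and the same limit model. Theorem \ref{thm:inverse} shows that such universality fails for \eqref{MFG}. It does not decide their conjecture, which concerns finitely many traders who may both buy and sell.

Stretching time at jumps is classical in impulsive and singular control \cite{BR,BuR}, and it is used for the individual player in \cite{DH}. The scaling \eqref{friction}, and the idea that a vanishing viscosity survives inside jumps, come from rate-independent systems \cite{EM,MRS}. The description of a limit set through approximate equilibria follows \cite{L16}. The difficulty here is that one time change must serve the whole population and also every deviation from it. We build it from an exponential average of the aggregate trading rate. Its speed relative to the fast time is then $1$-Lipschitz, uniformly in $\eps$; see Lemma \ref{lem:clock}. This gives compactness. It also leaves an infinite amount of fast time near every point outside the races, which lets us imitate any deviation; see Lemma \ref{lem:recovery}. A delay would change the player's rank in a race, so we keep the imitation non-anticipative by shifting the noise instead of the control.

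Section \ref{sec:motivation} presents two examples, and Section \ref{sec:model} the model and the main results. The proofs are in Sections \ref{sec:limit}--\ref{sec:linear}. Two computations are collected in the appendix.

\section{Motivation}\label{sec:motivation}

\subsection{Optimal Portfolio Liquidation}\label{sec:liq}

A trader submits cumulative market orders $Z^1,\dots,Z^d$ of $d$ kinds, for instance buy and sell orders. The spreads $X^i$ and her position $Y$ follow
\begin{equation}\label{liq-state}
\begin{aligned}
dX^i_t&=-\rho_iX^i_t\,dt+\eta_i\,dZ^i_t+\kappa_i\,dm^i_t+\sigma_i\cdot dW_t,\qquad i=1,\dots,d,\\
dY_t&=b^0(t,Y_t)\,dt+\alpha\,dZ_t+\sigma^0\,dW_t.
\end{aligned}
\end{equation}
She pays the spread on her own orders, tracks continuous deterministic signals $S^i$, and is penalized for her position:
\begin{equation}\label{liq-cost}
\E\Big[\sum_i\int_0^TX^i_t\,dZ^i_t+\int_0^T\Big(\sum_i\gamma_i(X^i_t-S^i_t)^2+f^0(t,Y_t)\Big)dt+g^0(Y_T,Z_T)\Big].
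\end{equation}
Here $\rho_i,\kappa_i>0$, $\eta_i,\gamma_i\ge0$, and $\alpha$ is a constant matrix. The initial state is random, so the traders are heterogeneous. In \cite[Section 2.1]{Fu} the first integral is taken against $\eta_iZ^i+\kappa_im^i$. With \eqref{liq-cost}, every trader prefers to have her block executed before the others.

\subsection{Optimal Exploitation of Exhaustible Resources}\label{sec:res}

Each producer owns a reservoir of size $M$. A unit sold at time $t$ earns $B-m_t$, where $B$ is her initial margin and $m$ is the aggregate extraction. She minimizes
\begin{equation}\label{res-cost}
\E\Big[\int_0^T(m_t-B)\,dZ_t\Big],\qquad \bP(B=\beta)=\bP(B=M+1)=\tfrac12,\qquad 0<2\beta<M.
\end{equation}
This is \eqref{MFG} with $X=m-B$ and $c(x)=x$. It is a version of \cite[Section 2.2]{Fu} without noise, resilience or own impact, in which a producer is paid only for her own sales. The producers with the high margin sell everything. The sales of the others depend on how much they can sell before the price has fallen by $\beta$. We shall see that this is decided by the friction, however small it is.

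\section{Extended MFGs with Vanishing Friction}\label{sec:model}

\textbf{Convention.} The state takes values in $\R^n$, the control in $\R^d$, and $M\in\R^d_+$. Inequalities between vectors are componentwise and $|\cdot|$ is the $\ell^1$ norm. The space $\mathcal P_1$ of integrable laws on $\R^n$ carries the Wasserstein metric $\cW_1$. A dot denotes a derivative in real or fast time, and a prime a derivative in the time $s$ below. The constant $C$ may change from line to line. The following assumptions are always in force.
\begin{itemize}
\item[$\cA_1$.] $F:=(b,\eta,\kappa)$ is continuous on $[0,T]\times\R^n\times\mathcal P_1$ and Lipschitz in $(x,\mu)$, uniformly in $t$. The matrix $\sigma$ is constant.
\item[$\cA_2$.] $G:=(f,c,\bar c)$ and $g$ are continuous and bounded by $C(1+|x|^{\bar p}+\cW_1(\mu,\delta_0)^{\bar p})$ for some $\bar p\ge1$. The initial law $\mu_{\rm in}$ has a finite moment of order $\bar p$.
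\item[$\cA_3$.] $L:\R^d_+\to[0,\infty]$ is convex and lower semicontinuous, and $L(0)=0$. The ratio $L(v)/|v|$ tends to $0$ as $v\to0$ and to $\infty$ as $|v|\to\infty$.
\end{itemize}
The conjugate $L^*(u)=\sup_{v\ge0}(u\cdot v-L(v))$ is then finite and continuous. Dependence on $Z$ and on its law is obtained by including $Z$ in the state.

\medskip
\textbf{Space.} We describe the population in an artificial time $s\in[0,1]$. A \emph{time map} is a continuous non-decreasing surjection $\tau:[0,1]\to[0,T]$. Real time stands still where $\tau$ is constant. A single player may jump even in the time $s$, so her control is a curve. Let $R=1+|M|$, and let $\mathcal Z$ be the set of continuous non-decreasing maps
\[
\zeta=(\vs,z):[0,R]\to[0,1]\times[0,M]\quad\text{with}\quad\vs_R=1,\quad|\zeta_r|=r\wedge|\zeta_R|.
\]
These curves are parametrized by arclength, so $\mathcal Z$ is compact in the uniform norm. Any continuous non-decreasing curve from the origin to $\{1\}\times[0,M]$ is identified with its arclength parametrization. Put
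\[
r(s)=\max\{r:\vs_r\le s\},\qquad \zeta^{[s]}=\zeta_{\cdot\wedge r(s)},\qquad Z_s=z_{r(s)},\qquad Z_{0-}=0.
\]
Then $\int\phi(\vs_r)\,dz_r=\int_{[0,1]}\phi\,dZ$ for bounded Borel $\phi$. We use two elementary facts.
\begin{itemize}
\item[(Z1)] Let $\zeta^k\to\zeta$, $s_k\to s$ and $Z_s=Z_{s-}$. Every limit point of $r^k(s_k)$ lies in $\{\vs=s\}$, and $\zeta$ is constant on this set. Hence $(\zeta^k)^{[s_k]}\to\zeta^{[s]}$ and $Z^k_{s_k}\to Z_s$.
\item[(Z2)] If the traces of two curves are within Hausdorff distance $h$, their uniform distance is at most $3h$. Indeed, their lengths differ by at most $h$, and $|\zeta_r-\zeta_u|=\big||\zeta_r|-|\zeta_u|\big|$ along each curve.
\end{itemize}
Let $(\xi,W,\zeta)$ be the coordinates on $\R^n\times C([0,\infty);\R^n)\times\mathcal Z$. Let $\mathcal P^\circ$ be the set of laws under which $\xi\sim\mu_{\rm in}$ and $W$ is a Brownian motion independent of $\xi$. It is convex and weakly compact.

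\begin{definition}
A \emph{relaxed control} for a time map $\tau$ is a law $\bP\in\mathcal P^\circ$ such that, for every $s$, the process $W_{\tau(s)+\cdot}-W_{\tau(s)}$ is independent of $(\xi,W_{\cdot\wedge\tau(s)},\zeta^{[s]})$. The set of these laws is $\cR(\tau)$. We call $\bP$ \emph{diffuse} if $s\mapsto\E^{\bP}[Z_s]$ is continuous and vanishes at $0$. Equivalently, $Z_s=Z_{s-}$ a.s.\ for each $s$.
\end{definition}

The law of $W$ is fixed, so the independence conditions are linear in $\bP$ and $\cR(\tau)$ is convex.

\medskip
\textbf{State and Cost.} An \emph{environment} $E=(\tau,m,\mu)$ consists of a time map, a continuous non-decreasing $m:[0,1]\to[0,M]$ with $m_0=0$, and a continuous $\mu:[0,1]\to\mathcal P_1$. Environments carry the topology of uniform convergence. The path $y=(\tau(\vs),z,m_\vs)$ is continuous and non-decreasing, with variation $|y_R|\le T+2|M|$. Define
\begin{align}
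x_r&=\xi+\sigma W_{\tau(\vs_r)}+\int_0^rF(\tau(\vs_u),x_u,\mu_{\vs_u})\,dy_u,\qquad X_s=x_{r(s)},\label{state}\\
\Phi(\zeta)&=\int_0^RG(\tau(\vs_u),x_u,\mu_{\vs_u})\cdot dy_u+g(x_R,z_R,\mu_1),\qquad\Phi(\bP;E)=\E^{\bP}[\Phi(\zeta)].\nonumber
\end{align}
Equation \eqref{state} has a unique pathwise solution by Picard iteration. By Lemma \ref{lem:mkv}, a diffuse $\bP$ generates a unique environment $E(\tau,\bP)=(\tau,m,\mu)$ with $m_s=\E^{\bP}[Z_s]$ and $\mu_s=\bP\circ X_s^{-1}$.

\medskip
\textbf{Clocks.} For $\eps>0$, an \emph{$\eps$-clock} is a pair $(\tau,\nu)$, where $\tau$ is a bi-Lipschitz time map and $\nu=\eps/\tau'$, in a version that is bounded and bounded away from $0$. A \emph{$0$-clock} is a pair of a Lipschitz time map $\tau$ and a Lipschitz function $\nu\ge0$ with $\nu\tau'=0$ a.e. In both cases put
\[
D_\nu(\zeta)=\int_{\{\nu>0\}}L(\nu_sZ'_s)\,\frac{ds}{\nu_s}\quad\text{if }dZ\ll ds\text{ on }\{\nu>0\},
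\]
$D_\nu(\zeta)=\infty$ otherwise, and $D_\nu(\bP)=\E^{\bP}[D_\nu(\zeta)]$.

\begin{definition}
Let $(\tau,\nu)$ be a clock and $\delta\ge0$. The triple $(\tau,\nu,\bP)$ is a \emph{$\delta$-equilibrium} if $\bP\in\cR(\tau)$ is diffuse and
\[
J(\bP)\le\inf_{\bQ\in\cR(\tau)}J(\bQ)+\delta,\qquad\text{where }J(\bQ):=\Phi(\bQ;E(\tau,\bP))+D_\nu(\bQ).
\]
For $\delta=0$ it is an \emph{equilibrium}. An equilibrium with a $0$-clock is a \emph{race equilibrium}, and $D_\nu(\bP)$ is its \emph{dissipation}. It is \emph{frictionless} if $\nu\equiv0$.
\end{definition}

For an $\eps$-clock, the substitution $t=\tau(s)$ turns $\Phi$ into \eqref{cost} and $D_\nu$ into \eqref{friction}. So all $\eps$-clocks describe the same game, the relaxed $\eps$-game.

For a $0$-clock, we call the connected components of $\{\nu>0\}$ the \emph{races}. Real time is constant on each race, so $\nu$ has at least one zero. In the \emph{fast time} $d\theta=ds/\nu$ the friction on a race is $\int L(dZ/d\theta)\,d\theta$. Outside the races there is no friction. Since $\nu$ is Lipschitz,
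\begin{equation}\label{infinite}
\int_I\frac{ds}{\nu_s}=\infty\quad\text{for every non-degenerate closed interval $I$ containing a zero of }\nu.
\end{equation}
In fast time, each race is therefore a line or a half-line. The clock is part of the equilibrium, and a single player takes it as given.

We say that triples $(\tau^k,\nu^k,\bP^k)$ \emph{converge} to $(\tau,\nu,\bP)$ if $\bP^k\to\bP$ weakly, $\nu^k\to\nu$ and $E(\tau^k,\bP^k)\to E(\tau,\bP)$ uniformly, and both parts $\Phi$ and $D$ of the equilibrium cost converge.

\begin{theorem}[The singular limit]\label{thm:limit}
Assume $\cA_1$--$\cA_3$, and let $\eps_k>0$ tend to $0$.
\begin{itemize}
\item[(i)] For every $\eps>0$, the $\eps$-game has an equilibrium.
\item[(ii)] Let $\delta_k\to0$, and take a $\delta_k$-equilibrium of the $\eps_k$-game for each $k$. Written in suitable $\eps_k$-clocks, a subsequence converges to a race equilibrium.
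\item[(iii)] Every race equilibrium is the limit of $\delta_k$-equilibria of the $\eps_k$-games, for some $\delta_k\to0$.
\end{itemize}
\end{theorem}

For the next result we add the following assumption, in which $\nabla$ is the Jacobian.
\begin{itemize}
\item[$\cA_4$.] The matrices $\eta,\kappa$ are constant, and $c,\bar c$ are $C^1$ functions of $x$ alone. We put
\[
K(x)=\nabla c(x)\,\kappa-\big(\nabla\bar c(x)\,\eta\big)^\top\in\R^{d\times d}.
\]
\end{itemize}
Call $L$ \emph{positive} if $L(v)>0$ for all $v\neq0$.

\begin{theorem}[When the friction disappears]\label{thm:curl}
Assume $\cA_1$--$\cA_4$.
\begin{itemize}
\item[(a)] If $K\equiv0$, every race equilibrium $(\tau,\nu,\bP)$ has zero dissipation, and $(\tau,0,\bP)$ is a frictionless equilibrium. In particular, the set of limits $(\tau,\bP)$ does not depend on $L$.
\item[(b)] Suppose that $K_{ij}\ge0$ and $K_{ii}>0$ everywhere, for all $i,j$. In a race equilibrium, let $s_0$ be the first zero of $\nu$. Then $m$ is constant on every interval in $[s_0,1]$ on which $\tau$ is constant. Thus in real time the aggregate can jump only at $t=0$, by $m_{s_0}$. If $m_{s_0}\neq0$ and $L$ is positive, the dissipation is positive.
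\item[(c)] Suppose that $K_{ii}(x^0)\neq0$ for some $i$ and $x^0$. Then the remaining data $(M,\mu_{\rm in},b,\sigma,f,g)$ can be chosen so that there is no frictionless equilibrium and, for every positive $L$, every race equilibrium has positive dissipation.
\end{itemize}
Consequently, if $K$ is diagonal and $L$ is positive, the dissipation vanishes for all choices of the remaining data if and only if $K\equiv0$.
\end{theorem}

In the last two theorems, $m^\eps$ is the aggregate, in real time, of an arbitrary equilibrium of the $\eps$-game.

\begin{theorem}[Liquidation]\label{thm:linear}
Consider \eqref{liq-state}--\eqref{liq-cost} under $\cA_1$--$\cA_2$, with $L(v)=\sum_iv_i^p/p$ and $p>1$. There are a continuous function $\bar m:[0,T]\to[0,M]$ and a $C^1$ function $a:[0,\infty)\to[0,M]$, with $a_0=0$ and $a_\infty=\bar m_0$, such that as $\eps\to0$
\[
m^\eps_t\to\bar m_t\ \ (0<t\le T),\qquad m^\eps_{\eps\theta}\to a_\theta\ \ (\theta\ge0),\qquad D^\eps\to\frac1{p-1}\sum_i\kappa_i\int_0^\infty\theta\,(\dot a^i_\theta)^2\,d\theta.
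\]
The total equilibrium cost converges as well. None of the limits depends on the choice of equilibria.
\end{theorem}

\begin{theorem}[The limit determines the friction]\label{thm:inverse}
Let $d=1$, let $L$ satisfy $\cA_3$, and let $\psi$ be the right derivative of $L^*$. In the game \eqref{res-cost}, $m^\eps_T$ converges to the unique solution $V=V_L(\beta,M)>\beta$ of
\begin{equation}\label{volume}
2V=M+\int_0^\beta\frac{2\psi(u)}{\psi(u)+\psi(u+V-\beta)}\,du.
\end{equation}
Moreover, $V_{L_1}(\beta,M)=V_{L_2}(\beta,M)$ for all $0<2\beta<M$ if and only if $L_2(v)=L_1(Av)/A$ for some $A>0$.
\end{theorem}

\begin{remark}
(1) In real time, the convergence in Theorem \ref{thm:limit} gives $\mathcal L(X^k_T)\to\mu_1$. It also gives $\mathcal L(X^k_t)\to\mu_s$ whenever $\tau^{-1}(t)=\{s\}$, hence for all but countably many $t$.

(2) The jump cost of \cite{Fu} is $c=\eta^\top h$, $\bar c=\kappa^\top h$, where $h$ is a gradient. Then $K\equiv0$. For \eqref{liq-cost} we have $K=\operatorname{diag}(\kappa_i)$.

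(3) For $L(v)=v^p/p$ we have $\psi(u)=u^{1/(p-1)}$. By \eqref{volume}, $V$ increases strictly from $M/2$ to $(M+\beta)/2$ as $p$ runs over $(1,\infty)$. At the lower end the producers with the low margin are shut out. The upper end is the value for the speed limit.

(4) We do not claim (iii) of Theorem \ref{thm:limit} with $\delta_k=0$. Unlike \cite{Fu}, we have neither an additional regular control nor Poisson noise.
\end{remark}

\section{The Singular Limit}\label{sec:limit}

In this section we prove Theorem \ref{thm:limit}. We first show that the problem of the representative player is stable when the clocks converge. We then construct clocks that converge.

\subsection{Stability}

Write $\|\mu\|=\sup_s\cW_1(\mu_s,\delta_0)$ and $\|W\|=\sup_{t\le T}|W_t|$.

\begin{lemma}\label{lem:cont}
The map $(\xi,W,\zeta,E)\mapsto(x,\Phi(\zeta))$ is continuous, and
\begin{equation}\label{growth}
\sup_r|x_r|\le C(1+|\xi|+\|W\|+\|\mu\|).
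\end{equation}
The function $\Phi(\bP;E)$ is jointly continuous in $\bP\in\mathcal P^\circ$ and $E$.
\end{lemma}
\begin{proof}
The bound follows from Gr\"onwall's inequality with respect to $d|y|$. Suppose that $\phi^k\to\phi$ and $y^k\to y$ uniformly, with $\phi$ continuous and $y^k$ non-decreasing and uniformly bounded. Approximating $\phi$ by step functions shows that $\int_0^\cdot\phi^k\,dy^k\to\int_0^\cdot\phi\,dy$ uniformly. Along a convergent sequence of arguments, apply this to $\phi^k=F(\tau^k(\vs^k),x,\mu^k_{\vs^k})$. We obtain
\[
|x^k_r-x_r|\le o(1)+C\int_0^r|x^k_u-x_u|\,d|y^k_u|
\]
uniformly in $r$, so $x^k\to x$. The same fact applied to $G$ gives the convergence of $\Phi(\zeta^k)$. The law of $(\xi,W)$ is fixed, so \eqref{growth} and $\cA_2$ give uniform integrability. The last claim follows by Skorokhod representation.
\end{proof}

\begin{lemma}\label{lem:mkv}
For every time map $\tau$ and every diffuse $\bP$, the environment $E(\tau,\bP)$ exists and is unique, and $\|\mu\|$ is bounded independently of $(\tau,\bP)$. If $\tau^k\to\tau$ uniformly and $\bP^k\to\bP$, where all $\bP^k$ and $\bP$ are diffuse, then $E(\tau^k,\bP^k)\to E(\tau,\bP)$.
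\end{lemma}
\begin{proof}
Let $m=\E^{\bP}[Z]$, and let $\Psi(\mu)_s$ be the law of $X_s$ under $\bP$ in the environment $(\tau,m,\mu)$. The path $x$ is constant wherever $\zeta$ is. So $\Psi(\mu)$ is continuous, by (Z1) and \eqref{growth}. For two flows $\mu,\tilde\mu$, Gr\"onwall's inequality gives
\[
|X_s-\tilde X_s|\le C\int_{[0,s]}\cW_1(\mu_u,\tilde\mu_u)\,d(\tau+|Z|+|m|)_u.
\]
Taking expectations,
\begin{equation}\label{contraction}
\cW_1(\Psi(\mu)_s,\Psi(\tilde\mu)_s)\le C\int_0^s\cW_1(\mu_u,\tilde\mu_u)\,d(\tau+2|m|)_u.
\end{equation}
The integrator is continuous and bounded by $T+2|M|$. Hence an iterate of $\Psi$ is a contraction, and $\Psi$ has a unique fixed point $\mu$. The bound on $\|\mu\|$ follows from \eqref{contraction} with $\tilde\mu\equiv\delta_0$, from \eqref{growth} and from Gr\"onwall's inequality.

For the last claim, (Z1) gives $m^k\to m$ pointwise. The convergence is uniform because the functions are monotone and $m$ is continuous. If $s_k\to s$, then Skorokhod representation, (Z1) and Lemma \ref{lem:cont} give $\Psi^k(\mu)_{s_k}\to\Psi(\mu)_s=\mu_s$. Thus $\Psi^k(\mu)\to\mu$ uniformly. By \eqref{contraction} for $\Psi^k$ and Gr\"onwall's inequality, $\mu^k\to\mu$ uniformly.
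\end{proof}

By these lemmas there is a constant $C_0$ with $|\Phi(\bQ;E(\tau,\bP))|\le C_0/2$ for all $\bQ,\tau,\bP$. The control $Z\equiv0$ has no friction. Comparing with it, we see that
\begin{equation}\label{apriori}
D_\nu(\bQ)\le C_0+\delta\quad\text{for every $\delta$-optimal response $\bQ$ to }E(\tau,\bP).
\end{equation}

\begin{lemma}\label{lem:liminf}
Let the clocks $(\tau^k,\nu^k)$ converge uniformly to a clock $(\tau,\nu)$. If $\bQ^k\in\cR(\tau^k)$ and $\bQ^k\to\bQ$, then $\bQ\in\cR(\tau)$ and $D_\nu(\bQ)\le\liminf_kD_{\nu^k}(\bQ^k)$.
\end{lemma}
\begin{proof}
By (Z1), the map $\zeta\mapsto\zeta^{[s]}$ is $\bQ$-a.s.\ continuous for all but countably many $s$. It is also continuous for $s=1$. For these $s$, the independence in the definition of $\cR$ passes to the limit. It extends to the other $s$ because $s\mapsto\zeta^{[s]}$ is right continuous.

Let $\phi$ be continuous with compact support in $\{\nu>0\}$. Then $1/\nu^k\to1/\nu$ uniformly on this support, and $\int\phi(\vs)\cdot dz$ is continuous in $\zeta$. By Lemma \ref{lem:dual}, $\zeta^k\to\zeta$ implies $D_\nu(\zeta)\le\liminf_k D_{\nu^k}(\zeta^k)$. Skorokhod representation and Fatou's lemma complete the proof.
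\end{proof}

\subsection{Approximation}

\begin{lemma}\label{lem:recovery}
Let $\eps_k$-clocks $(\tau^k,\nu^k)$, with $\eps_k>0$, converge uniformly to a $0$-clock $(\tau,\nu)$. For every $\bQ\in\cR(\tau)$ with $D_\nu(\bQ)<\infty$ there are diffuse $\bQ^k\in\cR(\tau^k)$ such that $\bQ^k\to\bQ$ and $D_{\nu^k}(\bQ^k)\to D_\nu(\bQ)$.
\end{lemma}
\begin{proof}
Let $h=1/N$ with $N\ge2$, and let $I_j=[(j-1)h,jh]$. Call the cell $I_j$ \emph{free} if it contains a zero of $\nu$, and \emph{tight} otherwise. Cut $\zeta$ into $N$ consecutive pieces at the parameters $r(jh)$, $1\le j<N$. The $j$-th piece lies over $I_j$.

\textbf{Step 1: the new control.} We define an absolutely continuous control $\tilde Z$, with $\tilde Z_0=0$ and graph $\tilde\zeta$, cell by cell.

On a tight cell $dZ\ll ds$ a.s., and we put $\tilde Z=(1-h)Z$. For large $k$ we have $(1-h)\nu^k\le\nu$ on all tight cells. Convexity and $L(0)=0$ then give
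\[
L\big(\nu^k(1-h)Z'\big)/\nu^k\le(1-h)L(\nu Z')/\nu.
\]

On a free cell, $\tilde Z$ runs through $(1-h)$ times the $z$-trace of the $j$-th piece, at constant speed with respect to $ds/\nu^k$. By \eqref{infinite} and Fatou's lemma, $\theta^k_j:=\int_{I_j}ds/\nu^k\to\infty$. The friction on this cell is at most
\[
\theta^k_j\,\sup\{L(v):|v|\le|M|/\theta^k_j\}.
\]
This bound is deterministic and tends to $0$ by $\cA_3$.

Hence $\limsup_k\E^{\bQ}[D_{\nu^k}(\tilde\zeta)]\le D_\nu(\bQ)$. By (Z2), $\tilde\zeta$ is within $3h(1+|M|)$ of $\zeta$. Moreover, $\tilde\zeta^{[s]}$ is a measurable function of $\zeta^{[(s+h)\wedge1]}$.

\textbf{Step 2: the new noise.} Let
\[
t_{k,h}=\sup_s\big(\tau((s+h)\wedge1)-\tau^k(s)\big)^+,\qquad\tilde W=W_{t_{k,h}+\cdot}-W_{t_{k,h}}.
\]
The increments of $\tilde W$ after $\tau^k(s)$ are those of $W$ after $t:=\tau^k(s)+t_{k,h}$, and $t\ge\tau((s+h)\wedge1)$. So they are independent of $(\xi,W_{\cdot\wedge t},\zeta^{[(s+h)\wedge1]})$, and therefore of $(\xi,\tilde W_{\cdot\wedge\tau^k(s)},\tilde\zeta^{[s]})$. The law $\bQ^{k,h}$ of $(\xi,\tilde W,\tilde\zeta)$ thus belongs to $\cR(\tau^k)$. It is diffuse because $\tilde Z$ is continuous.

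Since $\lim_{h\to0}\limsup_kt_{k,h}=0$, a diagonal argument gives $h_k\to0$ such that $\bQ^k:=\bQ^{k,h_k}\to\bQ$ and $\limsup_k D_{\nu^k}(\bQ^k)\le D_\nu(\bQ)$. Lemma \ref{lem:liminf} gives the opposite inequality.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $0<\eps\le1$, and let $m$ be the mean, in real time, of a control with $D^\eps\le C_1$. There is an $\eps$-clock $(\tau,\nu)$ with
\[
\tau'\le T+2|M|,\qquad\nu\le(1+|M|)/T,\qquad\nu\text{ is $1$-Lipschitz},
\]
such that $m\circ\tau$ has a modulus of continuity depending only on $C_1,L,M$ and $T$.
\end{lemma}
\begin{proof}
Define
\[
w(t)=\int_0^Te^{-|t-u|/\eps}\,d|m_u|,\qquad \Sigma=\int_0^T\Big(1+\frac{w(t)}\eps\Big)dt,\qquad s(t)=\frac1\Sigma\int_0^t\Big(1+\frac{w(u)}\eps\Big)du.
\]
Then $T\le\Sigma\le T+2|M|$, $w\le|M|$, and $w$ is Lipschitz with $|\dot w|\le w/\eps$. Let $\tau$ be the inverse of $s(\cdot)$. We have $\tau'\le\Sigma$, $\nu=(\eps+w\circ\tau)/\Sigma$, and
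\[
|\nu'|\le\frac{w}{\eps\Sigma}\cdot\frac{\eps\Sigma}{\eps+w}\le1.
\]

Let $I\subset[0,T]$ be an interval of length $\eps\ell$ whose image under $s(\cdot)$ has length at most $h$. Let $\Delta$ be the increment of $|m|$ on $I$. For $u\in I$ we have $\eps^{-1}\int_Ie^{-|t-u|/\eps}dt\ge1-e^{-\ell}$. Therefore
\[
\Delta(1-e^{-\ell})\le\Sigma h.
\]
On the other hand, for every $A>0$ there is $C_A$ with $|v|\le C_A+L(v)/A$. Thus
\[
\Delta=\E\int_I|\eps\dot Z_t|\,\frac{dt}\eps\le C_A\ell+\frac{C_1}A.
\]
Using the first bound if $\ell\ge\sqrt h$ and the second otherwise, we get
\[
\Delta\le\frac{\Sigma h}{1-e^{-\sqrt h}}+\inf_{A>0}\Big(C_A\sqrt h+\frac{C_1}A\Big).
\]
The right side tends to $0$ with $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) Take $\tau(s)=Ts$ and $\nu=\eps/T$. By Lemma \ref{lem:liminf}, the set $\mathcal K=\{\bP\in\cR(\tau):D_\nu(\bP)\le C_0\}$ is compact. It is nonempty and convex, and its elements are diffuse. Assign to $\bP\in\mathcal K$ the set of minimizers of $\Phi(\cdot\,;E(\tau,\bP))+D_\nu$ over $\cR(\tau)$. This functional is affine and lower semicontinuous on a compact set, so the set of minimizers is nonempty and convex. It lies in $\mathcal K$ by \eqref{apriori}. The correspondence has a closed graph by Lemmas \ref{lem:cont}--\ref{lem:liminf}. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} gives a fixed point.

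(ii) By \eqref{apriori}, we may write the equilibria as $(\tau^k,\nu^k,\bP^k)$ in the clocks of Lemma \ref{lem:clock}. Along a subsequence, $\tau^k$, $\nu^k$ and $m^k$ converge uniformly to some $\tau,\nu,m$, and $\bP^k\to\bP$. The functions $\tau$ and $\nu$ are Lipschitz, and
\[
\int_0^1\nu\,d\tau=\lim_k\int_0^1\nu^k\,d\tau^k=\lim_k\eps_k=0.
\]
So $(\tau,\nu)$ is a $0$-clock, and $\bP\in\cR(\tau)$ by Lemma \ref{lem:liminf}. For continuous $\phi$ we have $\E^{\bP}\int_{[0,1]}\phi\,dZ=\lim_k\int\phi\,dm^k=\int\phi\,dm$. Hence $\bP$ is diffuse, and $E(\tau^k,\bP^k)\to E(\tau,\bP)$ by Lemma \ref{lem:mkv}.

Let $J^k$ and $J$ be the corresponding total costs. For $\bQ\in\cR(\tau)$ with finite friction, take $\bQ^k$ from Lemma \ref{lem:recovery}. Lemmas \ref{lem:cont} and \ref{lem:liminf} give
\[
J(\bP)\le\liminf_kJ^k(\bP^k)\le\limsup_kJ^k(\bP^k)\le\lim_k\big(J^k(\bQ^k)+\delta_k\big)=J(\bQ).
\]
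Thus $(\tau,\nu,\bP)$ is a race equilibrium. The choice $\bQ=\bP$ shows that $J^k(\bP^k)\to J(\bP)$. The part $\Phi$ converges by Lemma \ref{lem:cont}, so the friction converges too.

(iii) Let $(\tau,\nu,\bP)$ be a race equilibrium. Fix a bounded non-negative version of $\tau'$ that vanishes on $\{\nu>0\}$. Define $\tau^k$ by $\tau^k(0)=0$ and
\[
(\tau^k)'=A_k\Big(\tau'+\frac{\eps_k}{\nu+\sqrt{\eps_k}}\Big),
\]
where $A_k$ is chosen so that $\tau^k(1)=T$. The added term is at most $\sqrt{\eps_k}$, so $A_k\to1$ and $\tau^k\to\tau$ uniformly. The function $\nu^k=\eps_k/(\tau^k)'$ equals $(\nu+\sqrt{\eps_k})/A_k$ on $\{\nu>0\}$, and is at most $\sqrt{\eps_k}/A_k$ elsewhere. Hence $\nu^k\to\nu$ uniformly.

Let $\bP^k$ be given by Lemma \ref{lem:recovery} for $\bQ=\bP$. By Lemmas \ref{lem:cont} and \ref{lem:mkv}, the triples $(\tau^k,\nu^k,\bP^k)$ converge to $(\tau,\nu,\bP)$. By compactness of $\mathcal P^\circ$ and Lemmas \ref{lem:cont} and \ref{lem:liminf},
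\[
\liminf_k\inf_{\cR(\tau^k)}J^k\ge\inf_{\cR(\tau)}J=J(\bP)=\lim_kJ^k(\bP^k).
\]
Therefore $\delta_k:=J^k(\bP^k)-\inf J^k$ tends to $0$.
\end{proof}

\section{Dissipation inside the Jumps}\label{sec:curl}

In this section we prove Theorem \ref{thm:curl}. For a non-decreasing map $\pi:[0,1]\to[0,1]$, let $\zeta^\pi$ be the curve through the points $(\pi(\vs_r),z_r)$, completed by horizontal segments. It makes at time $\pi(s)$ the trades that $\zeta$ makes at time $s$. Let $\bQ^\pi$ be the law of $(\xi,W,\zeta^\pi)$ under $\bQ$.

If $\tau\circ\pi=\tau$ and $\bQ\in\cR(\tau)$, then $\bQ^\pi\in\cR(\tau)$. Indeed, $(\zeta^\pi)^{[s]}$ is a function of $\zeta$ stopped at the last point of $\tau^{-1}(\tau(s))$. Lemma \ref{lem:green} computes the change of cost when $\pi$ collapses one interval.

\begin{proof}[Proof of Theorem \ref{thm:curl}]
(a) Every race has an endpoint that is a zero of $\nu$. Let $\pi$ collapse each race to such an endpoint and fix all other points. Enumerate the races, and let $\pi_N$ collapse only the first $N$. By Lemma \ref{lem:green}, $\Phi(\zeta^{\pi_N})=\Phi(\zeta)$. The lengths of the races are summable, so $\zeta^{\pi_N}\to\zeta^\pi$ by (Z2). Lemma \ref{lem:cont} gives $\Phi(\zeta^\pi)=\Phi(\zeta)$. Also $D_\nu(\zeta^\pi)=0$, since $\zeta^\pi$ does not trade on $\{\nu>0\}$. With $E=E(\tau,\bP)$, optimality gives
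\[
\Phi(\bP;E)+D_\nu(\bP)\le J(\bQ^\pi)=\Phi(\bQ;E)\quad\text{for all }\bQ\in\cR(\tau).
\]
Taking $\bQ=\bP$ shows that $D_\nu(\bP)=0$. The inequality then says that $(\tau,0,\bP)$ is an equilibrium. Conversely, a frictionless equilibrium is a race equilibrium for every $L$.

(b) Let $I=[s_1,s_2]$ be a maximal interval in $[s_0,1]$ on which $\tau$ is constant. Then $\nu_{s_1}=0$, since otherwise $s_1>s_0$ and $\tau$ is constant near $s_1$. Collapsing $I$ to $s_1$ is admissible and does not increase the friction. By optimality and Lemma \ref{lem:green},
\[
\E^{\bP}\iint_{s,\vs_r\in I,\ s<\vs_r}dz_r\cdot K(x_*+\eta z_r+\kappa m_s)\,dm_s\le0.
\]
All terms are non-negative and $K_{ii}>0$. So $\int_I(m^i_s-m^i_{s_1})\,dZ^i_s=0$ a.s.\ for each $i$. Taking expectations gives
\[
\tfrac12(m^i_{s_2}-m^i_{s_1})^2=\int_I(m^i_s-m^i_{s_1})\,dm^i_s=0.
\]
Finally, $\tau=0$ on $[0,s_0]$ and $\nu>0$ on $[0,s_0)$. If $m_{s_0}\ne0$, there is trading on $[0,s_0)$ with positive probability. This has a positive cost when $L$ is positive.

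(c) Let $b=0$, $\sigma=0$, $f=0$ and $\mu_{\rm in}=\delta_{x^0}$. Let $M_j=0$ for $j\ne i$. Take $M_i>0$ so small that $K_{ii}$ does not vanish on the set $U=\{x^0+\eta z+\kappa\tilde z:z,\tilde z\in[0,M]\}$, which contains all states. Let $g=-Az^i$ with $A>\max_U|c_i|$.

Consider a race equilibrium. We have $m_1\neq0$. Otherwise $Z\equiv0$ and the equilibrium cost is $0$, whereas using all the fuel at a zero of $\nu$ has a negative cost.

For these data Lemma \ref{lem:green} applies to every interval. The cost depends only on the law of the curve, and every law of a curve is admissible if the curve is taken independent of $W$. Suppose that $K_{ii}>0$ on $U$. The argument in (b) then applies to $I=[s_0,1]$, and shows that $m$ is constant there. If $K_{ii}<0$, let $s_*$ be the last zero of $\nu$ and collapse $[0,s_*]$ to $s_*$. The second formula of Lemma \ref{lem:green} shows in the same way that $m$ is constant on $[0,s_*]$. In both cases the non-zero measure $dm$ is carried by $\{\nu>0\}$. Hence $\nu\not\equiv0$, and the dissipation is positive if $L$ is positive.
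\end{proof}

If $K$ changes sign, exact equilibria can converge to a race at an interior time.

\begin{example}
Let $d=1$, $M=1$, $X=m$, $c(x)=-1-x(1-x)$ and $L(v)=v^2/2$, with no other costs, and let $\eps<T$. In the fast time $t/\eps$, the unique best response has speed $(\lambda+m(1-m))^+$ for some $\lambda\le1$. It uses all the fuel, since the unconstrained choice $\lambda=1$ would use more. So in equilibrium $\dot m=(\lambda+m(1-m))^+$, and $m$ runs from $0$ to $1$. This forces $\lambda>0$ and $\int_0^1(\lambda+x(1-x))^{-1}dx=T/\eps$. Hence $\lambda\to0$, and $m^\eps_{T/2}=1/2$ by symmetry. We obtain
\[
m^\eps_{T/2+\eps\theta}\to\frac1{1+e^{-\theta}}\quad(\theta\in\R),\qquad D^\eps=\frac12\int_0^1\big(\lambda+x(1-x)\big)dx\to\frac1{12}.
\]
\end{example}

\section{Linear Price Impact}\label{sec:linear}

\subsection{Uniqueness for a Given Friction}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
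\textbf{Step 1: a formulation without the clock.} Let $(\tau,\nu,\bP)$ be a race equilibrium. Theorem \ref{thm:curl}(b) applies, since $K=\operatorname{diag}(\kappa_i)$. Put $s^+(t)=\max\tau^{-1}(t)$ and $\bar m_t=m_{s^+(t)}$. Then $\bar m$ is continuous on $[0,T]$, and $m=\bar m\circ\tau$ on $[s_0,1]$. If $s_0>0$, the fast time $\theta(s)=\int_0^sdu/\nu_u$ maps $[0,s_0)$ onto $[0,\infty)$, and we put $a_{\theta(s)}=m_s$. If $s_0=0$, we put $a\equiv0$. In both cases $a_\infty=\bar m_0$.

A \emph{plan} $\Pi$ is the law of a tuple $(\xi,W,v,\bar Z)$, with $(\xi,W)$ as before, such that:
\begin{itemize}
\item $\bar Z:[0,T]\to[0,M]$ is non-decreasing and right continuous;
\item $v\ge0$ belongs to $L^1\cap L^p([0,\infty);\R^d)$, and $\int_0^\infty v\,d\theta\le\bar Z_0$;
\item for each $t$, the increments of $W$ after $t$ are independent of $(\xi,v,W_{\cdot\wedge t},\bar Z_{\cdot\wedge t})$.
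\end{itemize}
A control with finite friction defines a plan: $\bar Z_t=Z_{s^+(t)}$, and $v=dZ/d\theta$ on $[0,s_0)$, with $v=0$ if $s_0=0$. For a path $u$ on $[0,T]$, set $u_{0-}=0$ and $(\Gamma u)^i_t=\int_{[0,t]}e^{-\rho_i(t-t')}du^i_{t'}$.

Along a curve, the $i$-th spread is $X^{i,0}_{\tau(\vs)}+\eta_iU^i+\kappa_iH^i_\vs$. Here $X^{i,0}$ is the spread without any trading, and
\[
dU^i=-\rho_iU^i\,d\tau(\vs)+dz^i,\qquad dH^i=-\rho_iH^i\,d\tau+dm^i,\qquad U_0=H_0=0.
\]
The term $\int U^i\,dz^i=\frac12((\Gamma\bar Z)^i_T)^2+\rho_i\int_0^T((\Gamma\bar Z)^i_t)^2dt$ depends only on $\bar Z$. The term $\int X^{i,0}_{\tau(\vs)}\,dz^i$ and the costs involving $Y$ depend only on $(\xi,W,\bar Z)$. Moreover, $H_s=a_{\theta(s)}$ for $s<s_0$, and $H_s=(\Gamma\bar m)_{\tau(s)}$ for $s\ge s_0$. Therefore the total cost of a control is the friction paid after $s_0$, plus
\begin{align}
\widehat J(\Pi;a,\bar m)={}&J_0(\Pi)+J_1(\bar m)+\E\int_0^\infty L(v)\,d\theta\label{plan}\\
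&+\sum_i\kappa_i\,\E\Big[\int_{[0,T]}(\Gamma\bar m)^i\,d\bar Z^i+2\gamma_i\eta_i\int_0^T(\Gamma\bar m)^i(\Gamma\bar Z)^i\,dt-\int_0^\infty(a^i_\infty-a^i)v^i\,d\theta\Big].\nonumber
\end{align}
Here $J_0$ depends only on the law of $(\xi,W,\bar Z)$, and $J_1$ only on $\bar m$. The equilibrium control pays no friction after $s_0$, because $m$ is constant on all later races.

Conversely, if $s_0>0$, every plan comes from a control that pays no friction after $s_0$. Take $Z_s=\int_0^{\theta(s)}v\,d\theta$ for $s<s_0$ and $Z_s=\bar Z_{\tau(s)}$ for $s\ge s_0$, and fill the jumps by straight segments. If $s_0=0$, the same holds for plans with $v=0$, and replacing $v$ by $0$ does not increase \eqref{plan}. In both cases, the equilibrium plan minimizes $\widehat J(\cdot\,;a,\bar m)$ over all plans.

\textbf{Step 2: uniqueness of $\bar m$.} We use the monotonicity argument of \cite{LL}. Let $(\Pi,a,\bar m)$ and $(\tilde\Pi,\tilde a,\tilde m)$ come from two race equilibria. Put $u=\bar m-\tilde m$ and $w=a-\tilde a$. Adding the two optimality inequalities gives $\sum_i\kappa_iN_i\le0$, where
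\[
N_i=\int_{[0,T]}(\Gamma u)^i\,du^i+2\gamma_i\eta_i\int_0^T((\Gamma u)^i)^2dt-\int_0^\infty(w^i_\infty-w^i)\,dw^i.
\]
The path $u$ jumps only at $0$. So the first integral equals $\frac12(u^i_0)^2+\frac12((\Gamma u)^i_T)^2+\rho_i\int_0^T((\Gamma u)^i)^2dt$. The last one equals $\frac12(w^i_\infty)^2=\frac12(u^i_0)^2$. Hence
\[
N_i=\tfrac12((\Gamma u)^i_T)^2+(\rho_i+2\gamma_i\eta_i)\int_0^T((\Gamma u)^i)^2dt.
\]
It follows that $\Gamma u=0$, so $\bar m=\tilde m$. Both optimality inequalities are then equalities. In particular, $\Pi$ is also optimal against $(\tilde a,\bar m)$.

\textbf{Step 3: uniqueness of $a$.} Fix a component and drop its index. Given $\bar Z$, the part of \eqref{plan} that involves $v$ is $\int_0^\infty(v^p/p-\kappa(a_\infty-a)v)\,d\theta$, and the constraint is $\int v\le\bar Z_0$. Consider
\begin{equation}\label{speed}
v_\theta=\big((\lambda-\kappa a_\theta)^+\big)^{1/(p-1)}.
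\end{equation}
Its integral is a continuous non-decreasing function of $\lambda\in[0,\kappa a_\infty]$ with values in $[0,\infty]$. Take the largest $\lambda$ for which it is at most $\bar Z_0$. Then either $\lambda=\kappa a_\infty$ or the constraint binds. Write the objective as
\[
\int_0^\infty\Big(\frac{v^p}p-(\lambda-\kappa a)v\Big)d\theta-(\kappa a_\infty-\lambda)\int_0^\infty v\,d\theta.
\]
This shows that \eqref{speed} is the unique minimizer. It is a measurable function of $\bar Z_0$, so \eqref{speed} holds a.s.\ under $\Pi$. In particular, $\dot a=\E[v]$ is continuous and non-increasing.

By Step 2, the same $v$ also satisfies \eqref{speed} with $\tilde a$ and some $\tilde\lambda$. If $v_\theta>0$, then $v_0>0$, so $\lambda=\tilde\lambda$ and $a_\theta=\tilde a_\theta$. Thus $a=\tilde a$ on the initial interval where $\dot a>0$. At the end of this interval both functions have reached $a_\infty=\tilde a_\infty$. Hence $a=\tilde a$ everywhere. The two equilibria minimize the same functional, so they have the same total cost.

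\textbf{Step 4: the dissipation.} By \eqref{speed}, $\frac d{d\theta}(v^p/p)=-\kappa v\dot a/(p-1)$, and $v_\theta\to0$ as $\theta\to\infty$. Integrating and taking expectations,
\[
\E\Big[\frac{v^p_\theta}p\Big]=\frac\kappa{p-1}\int_\theta^\infty\dot a_{\theta'}^2\,d\theta'.
\]
Integration in $\theta$ and summation over the components give the stated formula.

\textbf{Step 5: convergence.} By Theorem \ref{thm:limit}(ii), any sequence of equilibria with $\eps_k\to0$ has a subsequence converging to a race equilibrium, together with its cost and its friction. For $t>0$, the limit points of $(\tau^k)^{-1}(t)$ lie in $\tau^{-1}(t)$, where $m=\bar m_t$. So $m^{\eps_k}_t\to\bar m_t$. The point $s_k=(\tau^k)^{-1}(\eps_k\theta)$ satisfies $\int_0^{s_k}ds/\nu^k=\theta$. If $s_0>0$, it converges to the point of $[0,s_0)$ with fast time $\theta$. If $s_0=0$, it converges to $0$ by \eqref{infinite}. So $m^{\eps_k}_{\eps_k\theta}\to a_\theta$. By Steps 2--4, the limits do not depend on the subsequence.
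\end{proof}

\subsection{Recovering the Friction}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
We have $L^*=0$ on $(-\infty,0]$. Since $L(v)=o(v)$ at $0$, we have $L^*>0$ and $\psi>0$ on $(0,\infty)$. For $\Delta\ge0$ put
\[
q_L(\beta,\Delta)=\int_0^\beta\frac{2\psi(u)}{\psi(u)+\psi(u+\Delta)}\,du\le\beta.
\]
This is non-increasing in $\Delta$. It is continuous in $\Delta$, because $\psi$ has at most countably many jumps. So $V\mapsto2V-q_L(\beta,V-\beta)$ increases continuously and strictly from $\beta<M$ to $\infty$ on $[\beta,\infty)$. Hence \eqref{volume} has a unique solution.

\textbf{Step 1: the limit.} Write an equilibrium of the $\eps$-game in the fast time $\theta\in[0,\Theta]$, where $\Theta=T/\eps$ is so large that $\Theta\psi(1/2)>M$. Let $B_1=\beta$ and $B_2=M+1$. The speed $v$ of a producer of type $j$ a.s.\ minimizes
\[
\int_0^\Theta\big(L(v)-(B_j-m)v\big)\,d\theta\quad\text{subject to}\quad\int_0^\Theta v\,d\theta\le M.
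\]
This problem is convex, and $v=0$ satisfies the constraint strictly. By the Lagrange multiplier rule there is $\lambda_j\le B_j$ such that every minimizer satisfies
\[
v_\theta\in\partial L^*(\lambda_j-m_\theta)\ \text{ a.e.},\qquad\text{and}\qquad\int_0^\Theta v\,d\theta=M\ \text{ if }\lambda_j<B_j.
\]

If $\lambda_2=B_2$, then $v\ge\psi(1/2)$ for type $2$, which violates the constraint. So type $2$ sells $M$, and $m_\Theta\ge M/2>\beta$. Nobody sells while $m>\lambda_1\vee\lambda_2$. Since $\lambda_1\le\beta$, we get $\lambda_2\ge m_\Theta>\beta$.

On $\{m<\lambda_2\}$, type $2$ has positive speed, so $m$ is strictly increasing. The subdifferential $\partial L^*$ is a singleton outside a countable set. Therefore, a.e.\ on $\{m<\lambda_2\}$, type $j$ has speed $\psi(\lambda_j-m)$, and $2\dot m=\psi(\lambda_1-m)+\psi(\lambda_2-m)$. Changing variables from $\theta$ to $m$, we find that type $1$ sells
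\[
\int_0^{\lambda_1^+}\frac{2\psi(\lambda_1-x)}{\psi(\lambda_1-x)+\psi(\lambda_2-x)}\,dx\le\beta<M.
\]
Thus $\lambda_1=\beta$, and $2m_\Theta=M+q_L(\beta,\lambda_2-\beta)$. Finally, $\lambda_2-m_\Theta>h$ implies $M\ge\Theta\psi(h)$. So $\lambda_2-m_\Theta\to0$ as $\eps\to0$, and every limit point of $m_\Theta$ solves \eqref{volume}.

\textbf{Step 2: the friction.} Suppose that $V_{L_1}=V_{L_2}$. Given $0<\beta<2\Delta$, put $M=2(\beta+\Delta)-q_{L_1}(\beta,\Delta)$. Then $M\ge\beta+2\Delta>2\beta$ and $V_{L_1}(\beta,M)=\beta+\Delta$. Equation \eqref{volume} for $L_2$ gives $q_{L_2}(\beta,\Delta)=q_{L_1}(\beta,\Delta)$. Taking right derivatives in $\beta$, with $\Delta$ fixed, we obtain
\[
\frac{\psi_1(\beta+\Delta)}{\psi_1(\beta)}=\frac{\psi_2(\beta+\Delta)}{\psi_2(\beta)},\qquad0<\beta<2\Delta.
\]
So $\psi_1/\psi_2$ has the same value at $u>0$ and at every point larger than $3u/2$. It is therefore a constant $A$. Then $L_2^*=L_1^*/A$, and $L_2(v)=L_1(Av)/A$ by conjugation. Conversely, \eqref{volume} does not change when $\psi$ is multiplied by a constant.
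\end{proof}

\section{Conclusion}

For extended MFGs with finite fuel and additive idiosyncratic noise, the limits of approximate equilibria under vanishing friction are the race equilibria. With constant impact coefficients, an exact jump cost such as that of \cite{Fu} makes the limit independent of the friction. When players pay only for their own trades, the friction can have a cost of order one and can be read off from the limiting volumes. It must then be specified as part of the singular model. We have not treated common noise or unlimited fuel.

\appendix
\section{A Dual Formula for the Friction}

The following formula is standard. We include the short proof.

\begin{lemma}\label{lem:dual}
For every clock and every $\zeta\in\mathcal Z$,
\[
D_\nu(\zeta)=\sup_\phi\Big\{\int\phi(\vs_r)\cdot dz_r-\int_{\{\nu>0\}}L^*(\phi_s)\frac{ds}{\nu_s}\Big\},
\]
where $\phi:[0,1]\to\R^d$ is continuous with compact support in the relatively open set $\{\nu>0\}$.
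\end{lemma}
\begin{proof}
The inequality $\ge$ is Fenchel's. By dominated convergence, the supremum does not change if $\phi$ ranges over bounded Borel functions with compact support in $\{\nu>0\}$. If $dZ$ charges a compact Lebesgue null subset of $\{\nu>0\}$, take $\phi$ to be a large multiple of $(1,\dots,1)$ on this set and $0$ elsewhere. The supremum is then infinite. Otherwise, write $L(v)=\sup_j(u_j\cdot v-L^*(u_j))$ for a dense sequence $(u_j)$ with $u_1=0$. On a compact subset of $\{\nu>0\}$, let $\phi_s$ be the best of $u_1,\dots,u_N$ for $v=\nu_sZ'_s$. Let $N$ and the compact set increase, and use monotone convergence.
\end{proof}

\section{Moving Trades inside a Jump}

\begin{lemma}\label{lem:green}
Assume $\cA_4$ and fix an environment. Let $I$ be an interval with endpoints $s_1\le s_2$ on which $\tau$ is constant. Let $\pi^j$ collapse $I$ to $s_j$ and fix all other points. Then $x_*:=x_r-\eta z_r-\kappa m_{\vs_r}$ is constant on $\{r:\vs_r\in I\}$, and
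\begin{align*}
\Phi(\zeta)-\Phi(\zeta^{\pi^1})&=\iint_{s,\vs_r\in I,\ s<\vs_r}dz_r\cdot K(x_*+\eta z_r+\kappa m_s)\,dm_s,\\
\Phi(\zeta^{\pi^2})-\Phi(\zeta)&=\iint_{s,\vs_r\in I,\ s>\vs_r}dz_r\cdot K(x_*+\eta z_r+\kappa m_s)\,dm_s.
\end{align*}
If $b$, $\sigma$ and $f$ vanish, the same holds for every interval $I$.
\end{lemma}
\begin{proof}
Over $I$, equation \eqref{state} reads $dx=\eta\,dz+\kappa\,dm_\vs$. So $x_*$ is constant, and the three curves leave $I$ with the same state and the same value $\hat z$ of $z$. Their costs differ only through $c$ and $\bar c$ over $I$. Write $\chi(z,s)=x_*+\eta z+\kappa m_s$. By the chain rule,
\begin{align*}
\Phi(\zeta)-\Phi(\zeta^{\pi^1})&=\int_{\vs_r\in I}\big(c(\chi(z_r,\vs_r))-c(\chi(z_r,s_1))\big)\cdot dz_r-\int_I\big(\bar c(\chi(\hat z,s))-\bar c(\chi(Z_s,s))\big)\cdot dm_s\\
&=\iint_{s,\vs_r\in I,\ s<\vs_r}\Big(dz_r\cdot\nabla c(\chi(z_r,s))\,\kappa\,dm_s-dm_s\cdot\nabla\bar c(\chi(z_r,s))\,\eta\,dz_r\Big).
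\end{align*}
This is the first formula. The same computation for $\zeta^{\pi^2}$ in place of $\zeta$ shows that $\Phi(\zeta^{\pi^2})-\Phi(\zeta^{\pi^1})$ is the integral over all $s,\vs_r\in I$. The set $\{s=\vs_r\}$ is negligible because $m$ is continuous. Subtracting gives the second formula.
\end{proof}

\end{document}
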